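**A Short Proof of Equilibrium Selection by Logarithmic Tracing in Asymmetric Pure Coordination Games**

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Zhang (2026) attach an index to each action of a finite pure coordination game with positive coordination payoffs. They prove that if one action has a strictly smaller index than all others, logarithmic tracing from the uniform profile selects it. Their proof parameterizes the whole equilibrium component through that profile. We give a shorter proof that does not solve the equilibrium equations. One inequality and the connectedness of the component identify the only possible limit. The existence of a limit follows from Browder's fixed-point theorem or, independently, from a short elementary argument. The elementary argument also shows that the limit is never unique when the smallest index is tied.

**Keywords:** coordination games; equilibrium selection; logarithmic game; connectedness.

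## 1. Introduction

In a pure coordination game, agreement on any action is a strict Nash equilibrium, so a prediction requires some further principle. Homotopy methods supply one by deforming the game into a problem with a single solution and following that solution back. Examples include the tracing procedure (Harsanyi, 1975; Harsanyi and Selten, 1988) and quantal response methods (McKelvey and Palfrey, 1995; Turocy, 2005; Zhang, 2016). For the logarithmic game of Harsanyi (1973), Zhang and Hofbauer (2016) showed that selection in $2\times2$ coordination games is decided by the sum of square-root payoffs.

Dong and Zhang (2026) treat any finite numbers of players and actions, with positive payoffs when everyone agrees and zero payoffs otherwise. They define the index of an action as the maximum of a scalar function of its payoffs, and prove that a unique minimizer of the index is selected. To our knowledge, theirs is the only earlier proof. It shows that the equilibrium conditions are equivalent to a scalar system and that each scalar function is single-peaked. It then follows the roots along increasing and decreasing branches, identifies the resulting curve with the component through the uniform profile, and computes the limit of the curve.

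This note proves the same theorem without determining the component. We keep two ideas of Dong and Zhang and derive both below: the scalar functions share a common value in equilibrium, and consequently a nonminimizing action cannot reach its peak. Our point is that these facts already decide the limit, whatever the shape of the functions. The only other thing needed is that some limit exists. We obtain this from Browder's theorem, as Herings (2000) did for linear tracing, and we also give a direct argument that uses no fixed-point theorem. The direct argument shows that uniqueness of the minimizer is necessary for selection, which Dong and Zhang leave open.

Section 2 sets out the model. Section 3 proves the theorem and then treats ties. Section 4 compares the argument with the original one.

## 2. Model

There are $n\ge2$ players, each choosing among the same $m\ge2$ actions. Unanimous choice of action $j$ pays $a_{ij}>0$ to player $i$, and any disagreement pays zero to everyone. A mixed profile is a point $x=(x_{ij})$ of the product of simplices $\Delta_m^n$, and $P_j(x)=\prod_{i=1}^n x_{ij}$ is the probability of agreement on $j$. In the logarithmic game with parameter $\lambda\ge0$, the payoff of player $i$ is

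$$\lambda\sum_{j=1}^m a_{ij}P_j(x)+\sum_{j=1}^m\log x_{ij}, \tag{1}$$

with $\log 0=-\infty$. Write $E$ for the set of pairs $(\lambda,x)$ such that $x$ is an equilibrium of this game, and put $U_j=\lambda P_j(x)$.

As a function of player $i$'s own strategy, (1) is strictly concave in the interior of the simplex and equals $-\infty$ on its boundary. A strategy is therefore a best response exactly when it is interior and the partial derivative $(1+a_{ij}U_j)/x_{ij}$ has the same value $\mu_i$ for all $j$. Since probabilities sum to one, $(\lambda,x)\in E$ if and only if

$$x_{ij}=\frac{1+a_{ij}U_j}{\mu_i}\quad\text{for all } i,j,\qquad\text{where }\ \mu_i=\sum_{l=1}^m(1+a_{il}U_l). \tag{2}$$

For $\lambda=0$, the only solution is the uniform profile $\bar x$. We denote by $C_0$ the connected component of $(0,\bar x)$ in $E$, and by $L(C_0)$ the set of limits of $x$ along sequences in $C_0$ with $\lambda\to\infty$. A profile is *selected* if it is the only element of $L(C_0)$.

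The set $L(C_0)$ is nonempty for a standard reason, the parametric form of Brouwer's theorem (Browder, 1960; see Solan and Solan, 2021, Theorem 1.1):

> If $X\subset\mathbb R^d$ is nonempty, compact and convex, $T>0$, and $F:[0,T]\times X\to X$ is continuous, then $\{(\lambda,x):F(\lambda,x)=x\}$ has a connected subset whose projection on the first coordinate is $[0,T]$.

Indeed, the fractions in (2) define a continuous map $F(\lambda,x)$ into $\Delta_m^n$ whose fixed points are the equilibria. For each $T$, the connected subset must contain $(0,\bar x)$, so it lies in $C_0$. Thus $\lambda$ is unbounded on $C_0$, and compactness of $\Delta_m^n$ gives $L(C_0)\ne\emptyset$. Proposition 1 below proves this again without Browder's theorem.

## 3. Results

Following Dong and Zhang (2026), define

$$f_j(t)=\frac{t}{\prod_{i=1}^n(1+a_{ij}t)}\quad(t\ge0),\qquad M_j=\max_{t>0}f_j(t).$$

The maximum exists because $f_j$ is continuous, is positive for $t>0$, and tends to zero at $0$ and at $\infty$. Fix any maximizer $\tau_j>0$. Let $e_k$ denote the pure strategy that plays action $k$.

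**Theorem 1** (Dong and Zhang, 2026)**.** If $M_k<M_j$ for all $j\ne k$, then $L(C_0)=\{(e_k,\dots,e_k)\}$.

**Proof outline:** For $j\ne k$, no equilibrium has $U_j=\tau_j$, so $U_j$ stays below $\tau_j$ on $C_0$. The corresponding numerators in (2) are then bounded, while the denominators diverge with $\lambda$.

**Proof:** Let $(\lambda,x)\in E$. Substituting (2) into $U_j=\lambda\prod_i x_{ij}$ gives $f_j(U_j)=\lambda/(\mu_1\cdots\mu_n)$. This holds for every action, including $k$, so

$$f_j(U_j)=\frac{\lambda}{\mu_1\cdots\mu_n}=f_k(U_k)\le M_k. \tag{3}$$

For $j\ne k$ we have $f_j(\tau_j)=M_j>M_k$, so no point of $E$ has $U_j=\tau_j$. The function $U_j$ is continuous on the connected set $C_0$ and vanishes at $(0,\bar x)$. Hence

$$0\le U_j<\tau_j\quad\text{on } C_0,\text{ for all } j\ne k. \tag{4}$$

Now take any sequence in $C_0$ with $\lambda\to\infty$. By (3), $\mu_1\cdots\mu_n\ge\lambda/M_k\to\infty$. By (4), each $\mu_i$ equals $a_{ik}U_k$ plus a bounded term. Therefore $U_k\to\infty$, and so every $\mu_i\to\infty$. For $j\ne k$, (2) and (4) give

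$$x_{ij}\le\frac{1+a_{ij}\tau_j}{\mu_i}\to0.$$

Thus the nonempty set $L(C_0)$ contains no profile other than $(e_k,\dots,e_k)$. □

Browder's theorem entered only through the word "nonempty". The next proposition can take its place, and it also allows ties. It uses the path found by Dong and Zhang, but only needs to check that the path lies in $E$.

**Proposition 1.** If $M_k\le M_j$ for all $j$, then $(e_k,\dots,e_k)\in L(C_0)$.

**Proof:** For $t>0$, $1/f_j(t)$ is $1/t$ plus a polynomial with positive coefficients. It is thus strictly convex, and so strictly decreasing up to its minimizer $\tau_j$. Hence $f_j:[0,\tau_j]\to[0,M_j]$ has a continuous inverse $g_j$.

For $s\ge0$, put $u_k=s$ and $u_j=g_j(f_k(s))$ for $j\ne k$, which is possible because $f_k(s)\le M_k\le M_j$. Define $\mu_i$ and $x\in\Delta_m^n$ by (2) with $u$ in place of $U$, and set $\lambda=f_k(s)\mu_1\cdots\mu_n$. Since $f_k(s)=f_j(u_j)$,

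$$\lambda P_j(x)=f_j(u_j)\prod_{i=1}^n(1+a_{ij}u_j)=u_j\quad\text{for all } j.$$

So $(\lambda,x)$ satisfies (2). It depends continuously on $s$ and equals $(0,\bar x)$ at $s=0$, so it stays in $C_0$. As $s\to\infty$, we have $\lambda\ge\lambda P_k(x)=s\to\infty$ and $x_{ij}\le(1+a_{ij}\tau_j)/(a_{ik}s)\to0$ for $j\ne k$. □

By Proposition 1, two minimizing actions give two distinct elements of $L(C_0)$. Together with Theorem 1, this determines when the procedure selects an outcome.

**Corollary 1.** The set $L(C_0)$ is a singleton if and only if exactly one action minimizes $M_j$.

When $n=2$, we have $1/f_j(t)=1/t+a_{1j}+a_{2j}+a_{1j}a_{2j}t$, and the arithmetic–geometric mean inequality gives $1/M_j=(\sqrt{a_{1j}}+\sqrt{a_{2j}})^2$. Theorem 1 then becomes the square-root rule, due to Zhang and Hofbauer (2016) for two actions and to Dong and Zhang (2026) for any finite number.

## 4. Discussion

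The original proof reads the limit from an exact description of $C_0$. The proof of Theorem 1 given here replaces that description by the bound (4). It does not differentiate or invert $f_j$, and it uses neither single-peakedness nor uniqueness of $\tau_j$. It also does not reconstruct equilibria from scalar data or continue a branch through a peak. The saving comes from asking for less: Dong and Zhang show that $U_j\to0$ for $j\ne k$, whereas boundedness is enough.

If Proposition 1 is used instead of Browder's theorem, the whole proof is elementary. That version needs one monotone inverse for each action $j\neq k$ and one substitution. It still requires no analysis of decreasing branches, no case distinction at the peak, no separate treatment of $\lambda=0$, and no proof that the path exhausts $C_0$. The longer argument of Dong and Zhang does show that $C_0$ is a single curve when the minimizer is unique, although this is not part of their theorem.

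Like the original, our proof depends on the identity in (3), and hence on the logarithmic term and on zero payoffs from disagreement. The connectedness step itself needs only a set that contains no equilibria and separates the starting point from the competing outcomes. Finding such sets for logit response, or for games with nonzero disagreement payoffs, might give selection results where the equilibrium component has no explicit description.
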